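\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Square Roots and the Transport of Brownian Exit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boudabra proved that optimal transport between Brownian exit laws defines a
distance on simply connected planar domains, and that this distance metrizes
$p$-Brownian convergence. We give a simpler, self-contained proof. The
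essential point, that the exit law determines the domain, is obtained by
applying optional stopping to the difference quotient of a square root. No
boundary estimate is needed. We also derive his asymptotic expansion for
homothetic domains from a single pointwise inequality, for every $p>0$ and
uniformly in the coupling.
\end{abstract}

\tableofcontents

\section{Preliminaries}

Boudabra, Becher and Haggui \cite{BBH} recently proposed to compare planar
domains by observing where and when a Brownian particle leaves them. Their aim
was a stability theorem for the planar Skorokhod embedding problem. Let
$(Z_t)_{t\ge0}$ be a standard planar Brownian motion started at $0$. For a
domain $U\ni0$, put
\[
\tau_U:=\inf\{t\ge0:Z_t\notin U\},\qquad \xi_U:=Z_{\tau_U}.
\]
When $\tau_U<\infty$ almost surely, we write $\mu_U$ for the law of the exit
pair $(\xi_U,\tau_U)$.

\begin{defn}[\cite{BBH,B}]\label{def:conv}
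Let $p>0$. The domains $U_n$ tend to $U$ in the \textbf{$p$-Brownian sense} if
one probability space carries random vectors $(\xi,\theta)\sim\mu_U$ and
$(\xi_n,\theta_n)\sim\mu_{U_n}$, $n\ge1$, with
\[
\E\bigl(|\xi_n-\xi|^p\bigr)+\E\bigl(|\theta_n-\theta|^{p/2}\bigr)
\longrightarrow0.
\]
\end{defn}

Let $\mathcal S_p$ be the class of simply connected domains $U\subsetneq\C$
containing $0$ for which $\E(|\xi_U|^p)$ and $\E(\tau_U^{p/2})$ are finite. In
\cite{B} this class is described by either condition alone. The descriptions
agree by the following classical result, which serves only to fix the setting.

\begin{thm}[Burkholder \cite{Bu}]
If $U\subsetneq\C$ is a simply connected domain containing $0$, then
$\tau_U<\infty$ almost surely and, for every $p>0$,
\[
\E(|\xi_U|^p)<\infty\iff\E(\tau_U^{p/2})<\infty.
\]
\end{thm}

The main theorem of Boudabra's paper \cite[Theorem 9]{B} states that, for
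$p\ge1$, the optimal transport cost between exit laws is a distance on
$\mathcal S_p$ whose convergent sequences are those of Definition
\ref{def:conv}. Most of this is general transport theory. The substantial part
is that distinct domains, even two that differ only by a slit, are at positive
distance. For this, \cite{B} quotes the theorem that harmonic measure on a
simply connected domain $V$ has full support:
\begin{equation}\label{eq:support}
\supp\mathcal L(\xi_V)=\partial V.
\end{equation}

The usual route to \eqref{eq:support} has two stages. One first shows that a
Brownian motion started near a boundary point is likely to exit near that
point. This can be done with L\'evy's conformal invariance theorem, as in
Markowsky \cite{M1}, \cite[Section 3.2]{M2}, or with a barrier
\cite[Section 4.2]{Ra}. One then moves the starting point back to the origin,
using the harmonicity of exit probabilities and the minimum principle.

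Our proof needs neither stage. The Brownian motion always starts at the origin,
and no hitting probability is estimated. The only property of Brownian motion
involved, besides continuity, is optional stopping in the following form: if
$f$ is bounded and analytic on $V$, and $f(Z_t)\to Y$ almost surely as
$t\uparrow\tau_V$, then
\begin{equation}\label{eq:stop}
f(0)=\E(Y).
\end{equation}
To see this, let $\tau_n$ be the exit time from
$\{z:|z|<n,\ \dist(z,\C\setminus V)>1/n\}$. Since $f$ is harmonic,
$f(Z_{t\wedge\tau_n})$ is a bounded martingale, so $f(0)=\E(f(Z_{\tau_n}))$. As
$\tau_n<\tau_V$ and $\tau_n\uparrow\tau_V$, bounded convergence gives
\eqref{eq:stop}.

Two classical ideas enter the argument. Expressing simple connectivity through
a square root goes back to the proof of the Riemann mapping theorem by Koebe
and Carath\'eodory; see \cite[Chapters 13 and 14]{Ru}. Integrating a difference
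quotient, so as to write a function as a ratio of Cauchy transforms, is a device
from rational approximation associated with E.~Bishop; see
\cite[Chapter II]{G}. Our contribution is to combine them into a direct proof
that the exit law determines the domain.

From now on, a domain is a connected open proper subset of $\C$ containing $0$.
Sections \ref{sec:geom} and \ref{sec:dist} contain the whole proof of the main
theorem. Section \ref{sec:scaled}, which is independent of that proof, treats
the asymptotic expansion of \cite{B}. Its statement carries a dagger $\dagger$
to indicate that the proof is given in Section \ref{sec:proofs}.

\section{A geometric property of the exit position}\label{sec:geom}

If $U\subset V$, then $\xi_V$ never lies in $U$. For simply connected $V$ the
converse holds.

\begin{prop}\label{prop:incl}
Let $V$ be a simply connected domain, and let $U$ be a connected open set
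containing $0$. If $\Prob(\xi_V\in U)=0$, then $U\subset V$.
\end{prop}

\begin{proof}
Write $\xi=\xi_V$ and fix $a\notin V$. We show that $a\notin U$. Since $V$ is
simply connected, there is an analytic function $s$ on $V$ with
\[
s(z)^2=1-\frac za,\qquad s(0)=1.
\]
As $t\uparrow\tau_V$, the continuous path $s(Z_t)$ approaches the set of square
roots of $1-\xi/a$. This set has at most two points, so the path converges to
one of them, say $\sigma$.

Let $w\in V\setminus\{0\}$. The function $z\mapsto(s(z)-s(w))/(z-w)$ is analytic
on $V$, its singularity at $w$ being removable. It is bounded, because
$|s(z)|=|1-z/a|^{1/2}$. Hence \eqref{eq:stop} gives
\[
\frac{s(w)-1}{w}=\E\left(\frac{\sigma-s(w)}{\xi-w}\right).
\]
Equivalently, $s(w)F(w)=G(w)$, where
\[
F(w):=1+w\,\E\left(\frac1{\xi-w}\right),\qquad
G(w):=1+w\,\E\left(\frac{\sigma}{\xi-w}\right).
\]

These two formulas define analytic functions on all of $U$. Indeed, $\xi\notin U$
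almost surely and $|\sigma|=|1-\xi/a|^{1/2}$, so the integrands are analytic in
$w\in U$ and are bounded by a deterministic constant on each compact subset of
$U$. Squaring $sF=G$ near $0$ and applying the identity theorem, we obtain
\begin{equation}\label{eq:parity}
\left(1-\frac wa\right)F(w)^2=G(w)^2,\qquad w\in U.
\end{equation}
Neither side vanishes identically, since $F(0)=G(0)=1$. If $a$ belonged to $U$,
the order of vanishing at $a$ would be odd on the left and even on the right.
Thus $a\notin U$.
\end{proof}

Although we shall not need it, \eqref{eq:support} follows at once. If $D$ is an
open disc centred on $\partial V$, then $V\cup D$ is connected and is not
contained in $V$. Therefore
$\Prob(\xi_V\in D)=\Prob(\xi_V\in V\cup D)>0$.

\section{The Brownian-Wasserstein distance}\label{sec:dist}

We begin with the transport notation. Let $p\ge1$, and equip
$E=\C\times[0,\infty)$ with
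\[
d_p\bigl((z,t),(z',t')\bigr):=\bigl(|z-z'|^p+|t-t'|^{p/2}\bigr)^{1/p}.
\]
This is a metric, being the $\ell^p$ combination of the metrics $|z-z'|$ and
$|t-t'|^{1/2}$. Let $\Pi(\mu,\nu)$ be the set of probability measures on
$E\times E$ with marginals $\mu$ and $\nu$. The cost of such a coupling $\pi$ is
\[
T_p^\pi:=\|d_p(X,Y)\|_{L^p},\qquad (X,Y)\sim\pi.
\]

\begin{defn}[\cite{B}]
For $U,V\in\mathcal S_p$, set
\[
\Lambda_p(U,V):=\inf_{\pi\in\Pi(\mu_U,\mu_V)}T_p^\pi.
\]
\end{defn}

We use the standard gluing construction \cite[Chapter 7]{V}. Given finitely or
countably many couplings $\pi_n\in\Pi(\mu,\nu_n)$, there are random variables
$X,Y_1,Y_2,\dots$ on one probability space such that
\begin{equation}\label{eq:glue}
(X,Y_n)\sim\pi_n\qquad\text{for every }n.
\end{equation}
Indeed, $E$ is Polish, so we may write $\pi_n(dx,dy)=\mu(dx)K_n(x,dy)$ and take
the coordinates under the measure $\mu(dx)\bigotimes_nK_n(x,dy_n)$.

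\begin{thm}[{\cite[Theorem 9]{B}}]\label{thm:main}
For every $p\ge1$, $(\mathcal S_p,\Lambda_p)$ is a metric space. A sequence
$(U_n)$ tends to $U$ in the $p$-Brownian sense exactly when
$\Lambda_p(U,U_n)\to0$.
\end{thm}

\begin{proof}
There are three points to check. The last two are the usual arguments for a
Wasserstein distance.
\begin{enumerate}
\item \emph{Separation.} Let $(\xi,\theta)\sim\mu_U$ and
$(\xi',\theta')\sim\mu_V$ be coupled in any way. Since $\xi\notin U$ almost
surely, we have $\dist(\xi',\C\setminus U)\le|\xi'-\xi|$. Hence
\[
\bigl\|\dist(\xi_V,\C\setminus U)\bigr\|_{L^p}\le\Lambda_p(U,V).
\]
If $\Lambda_p(U,V)=0$, then $\Prob(\xi_V\in U)=0$ because $U$ is open, and
Proposition \ref{prop:incl} gives $U\subset V$. Exchanging $U$ and $V$ gives
$U=V$.

\item \emph{The other axioms.} Symmetry is clear, and the diagonal coupling
gives $\Lambda_p(U,U)=0$. Finiteness follows from
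$d_p(X,Y)\le d_p(X,(0,0))+d_p(Y,(0,0))$ and the definition of $\mathcal S_p$.
Given $\pi_1\in\Pi(\mu_V,\mu_U)$ and $\pi_2\in\Pi(\mu_V,\mu_W)$, take
$X,Y_1,Y_2$ as in \eqref{eq:glue}. By Minkowski's inequality,
\[
\Lambda_p(U,W)\le\|d_p(Y_1,Y_2)\|_{L^p}\le T_p^{\pi_1}+T_p^{\pi_2}.
\]
The infimum over $\pi_1$ and $\pi_2$ yields the triangle inequality.

\item \emph{Convergence.} The quantity in Definition \ref{def:conv} is at least
$\Lambda_p(U,U_n)^p$, which proves one implication. For the other, choose
$\pi_n\in\Pi(\mu_U,\mu_{U_n})$ with $T_p^{\pi_n}\le\Lambda_p(U,U_n)+1/n$. The
variables in \eqref{eq:glue} live on one probability space and satisfy
$\E(d_p(X,Y_n)^p)\to0$, as required.\qedhere
\end{enumerate}
\end{proof}

As observed in \cite{B}, separation fails for the unit disc $\mathbb D$ and
$\mathbb D\setminus\{\frac12\}$. This matches the one use of simple connectivity
in Proposition \ref{prop:incl}: the function $1-2z$ has no analytic square root
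on the punctured disc.

\section{Scaled domains and asymptotic formulas}\label{sec:scaled}

We turn to the cost between a domain $U$ and a large dilate $\lambda U$.
Brownian scaling identifies $\mu_{\lambda U}$ with the image of $\mu_U$ under
$(z,t)\mapsto(\lambda z,\lambda^2t)$. A coupling of $\mu_U$ and
$\mu_{\lambda U}$ is therefore specified by the joint law $\pi$ of two vectors
$(\xi,\theta)$ and $(\xi',\theta')$, each of law $\mu_U$. For $p>0$, write
\[
T_p^\pi(\lambda):=
\Bigl(\E_\pi\bigl(|\xi-\lambda\xi'|^p+|\theta-\lambda^2\theta'|^{p/2}\bigr)\Bigr)^{1/p},
\qquad
S_p:=\E(|\xi_U|^p)+\E(\tau_U^{p/2}).
\]

\begin{thm}\label{thm:exp}
$\dagger$ Let $U$ be a bounded domain and $p>0$. For each
$\pi\in\Pi(\mu_U,\mu_U)$ there are real numbers $(b_j^\pi)_{j\ge0}$ such that,
for all $N\ge0$,
\[
T_p^\pi(\lambda)=\lambda S_p^{1/p}+\sum_{j=0}^Nb_j^\pi\lambda^{-j}
+O(\lambda^{-N-1})\qquad(\lambda\to\infty),
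\]
uniformly in $\pi$. The constant term is
\[
b_0^\pi=-S_p^{\frac1p-1}\,
\E_\pi\bigl(|\xi'|^{p-2}\,\Re(\xi'\overline\xi)\bigr).
\]
\end{thm}

For $p\ge2$ and fixed $\pi$, this is \cite[Theorem 15]{B}. The proof there
expands the spatial and temporal terms separately, splits the latter along an
event depending on $\lambda$, and invokes Schilder's theorem. We keep its
observation that the negative moments of the exit time are what matters. A
Taylor bound valid on the whole plane then handles both terms together, with no
splitting, and Doob's inequality supplies the moments.

\section{The remaining proof}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Choose $0<r<R$ with $D(0,r)\subset U\subset D(0,R)$, so that
$r\le|\xi_U|\le R$. Put $M=\max_{t\le1}|Z_t|$. Independence of increments and
Brownian scaling give, respectively,
\[
\Prob(\tau_U>k)\le\Prob(|Z_1|<2R)^k\quad(k\in\mathbb N),\qquad
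\Prob(\tau_U\le t)\le\Prob(\sqrt t\,M\ge r)\quad(t>0).
\]
Thus $\tau_U$ has an exponential tail, and $1/\tau_U$ is stochastically
dominated by $M^2/r^2$, which has all moments by Doob's inequality. By the
Cauchy--Schwarz inequality, the variables
\[
|\xi'|,\qquad\theta',\qquad X:=\xi/\xi',\qquad Y:=\theta/\theta'
\]
have moments of every positive order, bounded independently of $\pi$. With
$\varepsilon=1/\lambda\le1$, we have
\begin{equation}\label{eq:factor}
\bigl(\varepsilon T_p^\pi(\lambda)\bigr)^p=
\E_\pi\Bigl(|\xi'|^p\,|1-\varepsilon X|^p
+(\theta')^{p/2}\,|1-\varepsilon^2Y|^{p/2}\Bigr).
\end{equation}

Fix an integer $n\ge\max(p,N+2)$. For $q\in\{p,p/2\}$, let
$P_q(w)=1-q\,\Re w+\cdots$ be the Taylor polynomial of order $n-1$ of $|1-w|^q$
at $0$, in the real variables $\Re w$ and $\Im w$. Then
\begin{equation}\label{eq:taylor}
\bigl|\,|1-w|^q-P_q(w)\bigr|\le C|w|^n\qquad\text{for all }w\in\C,
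\end{equation}
with $C$ depending only on $p$ and $n$. For $|w|\le\frac12$ this is Taylor's
theorem. For $|w|\ge\frac12$, each of the two terms on the left is at most a
constant times $|w|^n$.

Insert \eqref{eq:taylor} in \eqref{eq:factor}, with $w=\varepsilon X$ and
$w=\varepsilon^2Y$. The total error is at most
$C\varepsilon^n\,\E_\pi\bigl(|\xi'|^p|X|^n+(\theta')^{p/2}Y^n\bigr)$, so
\[
\bigl(\varepsilon T_p^\pi(\lambda)\bigr)^p
=S_p-p\,\E_\pi\bigl(|\xi'|^p\,\Re X\bigr)\,\varepsilon
+\sum_{k=2}^{n-1}a_k^\pi\varepsilon^k+O(\varepsilon^n),
\]
where the coefficients and the implied constant are bounded independently of
$\pi$. Now apply Taylor's formula to $x\mapsto x^{1/p}$ at $S_p>0$, and multiply
by $\lambda$. This gives the stated expansion, whose coefficients do not depend
on $n$ by uniqueness of asymptotic expansions. The formula for $b_0^\pi$ follows
from $|\xi'|^2\,\Re X=\Re(\xi'\overline\xi)$.
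\end{proof}

\section{Conclusion and further directions}

The geometric content of Theorem \ref{thm:main} lies in the identity
\eqref{eq:parity}. The exit law continues $\sqrt{1-w/a}$ meromorphically from
the origin to any domain that the exit position avoids, and such a domain cannot
contain the branch point $a$.

\subsubsection*{Multiply connected domains}

The argument applies beyond $\mathcal S_p$. Suppose that $\tau_V<\infty$ almost
surely and that no component of $\C\setminus V$ is a single point. Given
$a\notin V$, choose $b\ne a$ in the same component. Every closed curve in $V$
has equal winding numbers about $a$ and $b$, so $(1-z/a)(1-z/b)$ has an analytic
square root on $V$. This root grows at most linearly, which suffices for both
boundedness assertions in the proof of Proposition \ref{prop:incl}, and the zero
of the polynomial at $a$ is still simple. That proof therefore goes through with
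$(1-z/a)(1-z/b)$ in place of $1-z/a$. Consequently, Theorem \ref{thm:main} holds
on the class of all such domains for which $\E(|\xi_V|^p)$ and
$\E(\tau_V^{p/2})$ are finite.

\begin{thebibliography}{9}

\bibitem{B}
M.~Boudabra.
\newblock Space-time transport of Brownian exit laws.
\newblock arXiv:2605.25742, 2026.

\bibitem{BBH}
M.~Boudabra, M.~Becher, and F.~Haggui.
\newblock Brownian convergence of planar domains and stability of the planar
Skorokhod embedding problem.
\newblock arXiv:2605.25762, 2026.

\bibitem{Bu}
D.~L. Burkholder.
\newblock Exit times of Brownian motion, harmonic majorization, and Hardy
spaces.
\newblock \emph{Advances in Mathematics}, 26(2):182--205, 1977.

\bibitem{G}
T.~W. Gamelin.
\newblock \emph{Uniform Algebras}.
\newblock Prentice-Hall, 1969.

\bibitem{M1}
G.~Markowsky.
\newblock A remark on the probabilistic solution of the Dirichlet problem for
simply connected domains in the plane.
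\newblock \emph{Journal of Mathematical Analysis and Applications}, 2018.

\bibitem{M2}
G.~Markowsky.
\newblock Planar Brownian motion and complex analysis.
\newblock arXiv:2012.08574, 2020.

\bibitem{Ra}
T.~Ransford.
\newblock \emph{Potential Theory in the Complex Plane}.
\newblock Cambridge University Press, 1995.

\bibitem{Ru}
W.~Rudin.
\newblock \emph{Real and Complex Analysis}, third edition.
\newblock McGraw-Hill, 1987.

\bibitem{V}
C.~Villani.
\newblock \emph{Topics in Optimal Transportation}.
\newblock American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
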